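# Nearly Minimax Cross Learning with Operational Data Analytics (ODA) under Finite Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract:** A firm with $n$ observations of a focal system may also hold $N\ge n$ observations of an old system whose demand differs only in scale. Feng, Li and Shanthikumar (2026) show that cross learning from the old system approaches the parametric ODA solution as $N\to\infty$. Their result fixes $n$ and the distribution, and uses on the order of $N^n$ simulated samples. We study how the regret against the parametric solution depends on both sample sizes. We assume that log demand has bounded Fisher information, that tail and curvature conditions hold, and that the decision multiplier lies in a compact interval. For all $2\le n\le N$, a solution built from one-dimensional integrals has regret at most of order $\min\{\sqrt n\log N/N,\,1/n\}$, up to one logarithmic factor. For newsvendor systems with a wide enough multiplier interval, we prove a lower bound of this order for every homogeneous solution. The bounds agree up to constants for fixed $n$, for $n\ge (N/\log N)^{2/3}$, and in the worst case over $n$. Without a smoothness condition, no homogeneous newsvendor solution is uniformly consistent.

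**Keywords:** Operational Data Analytics; Cross Learning; Minimax Regret; Newsvendor; Small Sample

## 1 Introduction

A new distribution center or a new product must be stocked before much demand has been observed. The firm often has a long record from a related system. If the two demands are scaled copies of one random variable, the long record reveals the shape of the distribution, and the short record is needed mainly for the scale.

When the shape is known, the best homogeneous data-to-decision mapping is the parametric ODA solution. Feng, Li and Shanthikumar (2026), hereafter FLS, introduce *cross learning* to approach this solution when the shape is unknown. Their main result (Theorem 5) fixes the distribution, the focal sample size $n$, the normalized focal sample and an error tolerance. It states that the tolerance is exceeded with exponentially small probability once the old sample size $N$ is large enough. The constants and the threshold are unspecified, and the theorem calls for on the order of $N^n$ simulated samples. Its bound on the decision requires a continuously differentiable profit, which excludes the newsvendor.

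This leaves open how much old data a given focal sample requires. We answer the question through the *regret*, the expected profit lost against the parametric solution. Under the smoothness, tail and curvature assumptions of Section 3, we obtain three results.

First, simulation and clustering can be replaced by one-dimensional integration. For the newsvendor, the resulting solution takes polynomially many operations in $n$ and $N$.

Second, this solution has regret at most of order
$$\min\Big\{\frac{\sqrt n\,\log N}{N},\ \frac1n\Big\},$$
up to one logarithmic factor, uniformly over the distributions and over $2\le n\le N$. The profit may be unbounded and may have kinks.

Third, for the newsvendor with a wide enough range of decisions, no homogeneous solution improves on this order. The benchmark is therefore hardest to match when $n$ is near $(N/\log N)^{2/3}$. Beyond that point, transfer learning is already optimal in order.

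Our distributional assumptions are stronger than those of FLS, and our bounds average over the focal sample instead of fixing it. Some added assumption is unavoidable, because we show that no uniform rate exists under their distributional assumptions alone. Under those assumptions, our solution remains consistent for Lipschitz profits.

Section 2 reviews related work, and Section 3 states the problem. Section 4 develops the solution and Section 5 the lower bounds. Section 6 concludes. All proofs are in the appendices.

## 2 Literature Review

Our work draws on data-integrated decision-making and on statistical estimation with an unknown density.

### 2.1 Data-Integrated Decisions and Learning Across Systems

Liyanage and Shanthikumar (2005) introduce operational statistics and solve the exponential newsvendor. Chu et al. (2008) and Feng and Shanthikumar (2023) treat general known shapes. Their solution is the analogue for decisions of the best equivariant estimator of Pitman (1939). Levi et al. (2007) and Besbes and Mouchtaki (2023) give finite-sample guarantees for a single system, measured against the full-information decision. Gupta and Kallus (2022) pool data across many small problems. Lam and Wang (2026) characterize when side information improves on empirical optimization in large samples.

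The closest work is FLS, whose model and benchmark we adopt. Their Section 4.1 also considers inserting a kernel estimate from a system's own data into the parametric formula. Our solution applies that idea to the old data, with a particular kernel, bandwidth and truncation. Our main contribution is the analysis in both sample sizes.

### 2.2 Estimation with an Unknown Density

Stone (1975), Dalalyan et al. (2006) and Gupta et al. (2023) estimate a center of symmetry when the shape is unknown. They compare with Fisher information bounds, whereas we compare with the exact optimum at each $n$. Ignatiadis et al. (2023) learn a leave-one-out Bayes rule from replicated data by regression. Frees (1994) and Schick and Wefelmeyer (2007) show that convolution-type functionals can be estimated faster than the density itself. The same effect operates here, but we must control it as the number of factors grows with $N$.

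Several of our tools are classical. They include the decomposition of Hoeffding (1948), integration by parts as in Stein (1981), and Fisher information bounds for convolutions (see Bobkov et al. 2014). We also use median amplification (Nemirovsky and Yudin 1983) and Assouad's method (see Tsybakov 2009).

## 3 The Problem

We observe $X_i=\theta Z_i$, $i\le n$, in the focal system and $X^o_j=\theta^oZ^o_j$, $j\le N$, in the old system. The $Z_i$ and $Z_j^o$ are independent copies of $Z>0$ with $\mathsf EZ=1$. The scales and the distribution $F_Z$ are unknown. Throughout, $2\le n\le N$ and $N\ge3$.

A decision $y\ge 0$ earns $\psi(y,x)$, where $\psi(\alpha^\iota y,\alpha x)=\alpha^\kappa\psi(y,x)$ for all $\alpha>0$, with fixed $\iota>0$ and $\kappa$. Let $\phi(y)=\mathsf E\psi(y,Z)$. The newsvendor has $\psi(y,x)=p\min\{y,x\}-cy$ with $p>c>0$, and $\iota=\kappa=1$.

### 3.1 Benchmark: The Parametric ODA Solution

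Let $f$ be the density of $W=\log Z$, and let $\hat\mu$ denote a sample average. Put
$$S=\hat\mu_{\boldsymbol Z},\qquad T=\log S,\qquad U_i=\log(X_i/\hat\mu_{\boldsymbol X})=W_i-T.$$
The vector $U$ is observable and is the logarithm of the base point of FLS. Given $U=u$, the density of $T$ is proportional to $\prod_if(u_i+t)$.

As in Theorem 5 of FLS, a homogeneous solution has the form $y=(\hat\mu_{\boldsymbol X})^\iota\gamma$ with $\gamma$ in a compact set $\Gamma$. We take $\Gamma$ to be an interval in $(0,\infty)$. The multiplier may be any measurable function of $U$ and the old data. The expected profit is $\theta^\kappa\mathsf E\,\Phi_U(\gamma)$, where
$$\Phi_u(\gamma)=\mathsf E[\phi(\gamma S^\iota)\mid U=u].$$
The parametric ODA solution knows $F_Z$ and uses $\gamma^*(u)\in\arg\max_\Gamma\Phi_u$. In units of $\theta^\kappa$, the regret of a multiplier $\hat\gamma$ is
$$\mathcal R(\hat\gamma)=\mathsf E\big[\Phi_U(\gamma^*(U))-\Phi_U(\hat\gamma)\big].$$

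### 3.2 The Domain of Validation

Fix $K\ge1$ and $b\ge0$, and put $k=\iota(b+2)$. We write TV for total variation.

**Assumption 1 (Profit Function)** *Each $\psi(\cdot,z)$ is locally absolutely continuous with a right-continuous derivative $\psi'(\cdot,z)$. For $R\ge1$ and $z>0$,*
$$|\psi(0,z)|+|\psi'(0,z)|+\mathrm{TV}_{[0,R]}\,\psi'(\cdot,z)\le K(R+z)^b .$$

This covers the newsvendor as well as bounded profits with a bounded Lipschitz gradient.

**Assumption 2 (Random Parameter)** *We have $\mathsf E[e^{Z/K}+Z^{-1/K}]\le K$. The density $f$ is absolutely continuous, with Fisher information $\mathcal I(f)=\int_{f>0}(f')^2/f\le K$.*

The density may vanish and may have many modes.

**Assumption 3 (Curvature)** *There is a set $\mathcal U$ with $\Pr\{U\notin\mathcal U\}\le N^{-2}$ such that, for $u\in\mathcal U$ and $\gamma\in\Gamma$,*
$$\mathsf E[S^{2k}\mid U=u]\le K,\qquad \Phi_u(\gamma^*(u))-\Phi_u(\gamma)\ge(\gamma-\gamma^*(u))^2/K .$$

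This takes the place of strong concavity in FLS. The next lemma gives sufficient conditions.

**Lemma 1** *Let Assumptions 1 and 2 hold, and let $-\phi''\ge\lambda$ almost everywhere for a fixed positive continuous function $\lambda$ on $(0,\infty)$. Then Assumption 3 holds, with a larger $K$ independent of $n$ and $N$, in either of the following cases.*

*i) The density of $Z$ is within a factor $B_0$ of a fixed mean-one gamma density.*

*ii) We have $n\ge C\log N$ for a sufficiently large constant $C$.*

For the newsvendor, $-\phi''$ is $p$ times the demand density. Case (i) thus covers, for every $n$, the gamma demand in the experiments of FLS.

## 4 Cross Learning Without Simulation

### 4.1 The Solution

Set
$$h=\Big(\frac{\log N}{N}\Big)^{1/3},\quad \eta=\min\Big\{1,\frac{n^{3/2}\log N}{N}\Big\},\quad \ell=\log\frac e\eta,\quad \rho=A\Big(\sqrt{\frac\ell n}+\frac\ell n\Big),$$
where $A\ge1$ is a constant. Let $[s]$ be the projection of $s>0$ onto $[1-\rho,1+\rho]$, and let $L_h(w)=e^{-|w|/h}/(2h)$. From the normalized old data $\tilde Z_j=X^o_j/\hat\mu_{\boldsymbol X^o}$, form
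$$\tilde f(w)=\frac1N\sum_jL_h(w-\log\tilde Z_j),\qquad \hat\phi(y)=\frac1N\sum_j\psi(y,\tilde Z_j).$$
The validating model is
$$\hat\Phi_u(\gamma)=\frac{\int\hat\phi(\gamma[e^t]^\iota)\prod_i\tilde f(u_i+t)\,dt}{\int\prod_i\tilde f(u_i+t)\,dt},\qquad \hat\gamma_{\rm CrL}(u)\in\arg\max_{\gamma\in\Gamma}\hat\Phi_u(\gamma).\tag{1}$$

The product in (1) is a combination of $n+1$ exponentials on each of at most $nN+1$ intervals. For the newsvendor, $\hat\phi$ is concave and piecewise linear. Hence $\hat\Phi_u'$ can be evaluated with polynomially many elementary operations in $n$ and $N$, and bisection finds the maximizer.

### 4.2 Finite-Sample Performance

Using right derivatives, define the validation error and the rate
$$\mathcal E(u)=\sup_{\gamma\in\Gamma}\big\{|\hat\Phi_u(\gamma)-\Phi_u(\gamma)|+|\hat\Phi'_u(\gamma)-\Phi'_u(\gamma)|\big\},\qquad \mathfrak r(n,N)=\frac\eta n\min\{n,\ell\}.$$
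Note that $\eta/n=\min\{\sqrt n\log N/N,1/n\}$ and $\ell\le1+\log N$.

**Theorem 1 (Regret of Cross-Learned Homogeneous Statistics)** *Under Assumptions 1–3, there is $A_0=A_0(K)$ such that, for $A\ge A_0$,*
$$\mathsf E\min\{1,\mathcal E(U)^2\}+\mathsf E\big(\hat\gamma_{\rm CrL}(U)-\gamma^*(U)\big)^2+\mathcal R(\hat\gamma_{\rm CrL})\le C\,\mathfrak r(n,N).$$
*The constant $C$ depends only on $K,b,\iota,\kappa,\Gamma$ and $A$.*

The benchmark is a function of $n-1$ variables, yet the exponent of $N$ does not deteriorate with $n$. The reason is that the decision depends on the density only through the conditional law of $T$, which is easier to learn than the density itself.

To state this precisely, let $g=N^{-1}\sum_jL_h(\cdot-\log Z_j^o)$, which is a translate of $\tilde f$. Put $\sigma=n^{-1/2}$ and $\omega(t)=(1+[e^t])^k$. Let $\mathcal G$ be the set of Lipschitz functions $G$ with $|G|+\sigma|G'|\le\omega$ almost everywhere. A subscript on $\mathsf E$ indicates the common density of $W_1,\dots,W_n$. Define
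$$\beta(u)=\sup_{G\in\mathcal G}\big|\mathsf E_g[G(T)\mid U=u]-\mathsf E_f[G(T)\mid U=u]\big|.$$

**Proposition 1 (Accuracy of the Learned Environment)** *Under Assumptions 2 and 3, $\mathsf E[\mathbb I_{\{U\in\mathcal U\}}\min\{1,\beta(U)^2\}]\le C\eta$.*

Adding the squared density errors of the $n$ coordinates would give only $nh^2$, which equals $\eta^{2/3}$ when $\eta<1$. The improvement from $\eta^{2/3}$ to $\eta$ is the main step of our analysis.

A standard device turns Theorem 1 into an exponential deviation bound.

**Corollary 1 (Deviation Bound)** *Under the conditions of Theorem 1, take an odd number $m$ of disjoint blocks of old data, each of size $N'=\lfloor N/m\rfloor\ge\max\{n,3\}$. Let $\hat\gamma_{\rm med}(u)$ be the median of their solutions (1). With probability at least $1-e^{-m/32}$,*
$$\mathsf E\big[(\hat\gamma_{\rm med}(U)-\gamma^*(U))^2\mid\boldsymbol X^o\big]\le32\,C\,\mathfrak r(n,N').$$

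## 5 The Limits of Cross Learning

The lower bounds in this section concern the newsvendor with $\Gamma\supseteq[\frac12\log(p/c),\,p/c]$. Worst cases are taken over both the distribution and the scales.

### 5.1 A Lower Bound for Every Homogeneous Solution

Let $\mathcal F_0$ consist of the mean-one distributions with $\mathcal I(f)\le2$ whose demand density lies between $\frac12e^{-z}$ and $\frac32e^{-z}$. By Lemma 1, its members satisfy Assumptions 2 and 3 with a common $K$.

**Theorem 2 (Minimax Lower Bound)** *For the newsvendor with $\Gamma$ as above, there is $c_*=c_*(p,c,\Gamma)>0$ such that every multiplier $\hat\gamma(U,\boldsymbol X^o)\in\Gamma$ satisfies*
$$\sup_{\mathcal F_0}\mathcal R(\hat\gamma)\ge c_*\min\Big\{\frac{\sqrt n\log N}N,\frac1n\Big\}.$$
*The same bound holds for $\sup_{\mathcal F_0}\mathsf E(\hat\gamma-\gamma^*(U))^2$.*

Intuitively, $n$ observations locate the log scale to within $n^{-1/2}$. The benchmark exploits features of $f$ of that width, over a range of length about $\log N$. There are about $\sqrt n\log N$ such features, and learning each costs $1/N$.

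**Corollary 2 (Exact Orders)** *In the setting of Theorem 2, let $\mathfrak R(n,N)$ be the minimax regret over any class that contains $\mathcal F_0$ and satisfies Assumptions 2 and 3 with a common $K$. Then:*

*i) $\mathfrak R(n,N)\asymp\log N/N$ for each fixed $n\ge2$;*

*ii) $\mathfrak R(n,N)\asymp1/n$ for $(N/\log N)^{2/3}\le n\le N$;*

*iii) $\max_{2\le n\le N}\mathfrak R(n,N)\asymp(\log N/N)^{2/3}$.*

Setting $\rho=0$ in (1) gives the transfer-learning solution based on sample average approximation over $\Gamma$. Its regret is $O(1/n)$ under Assumptions 1–3 (see Appendix B). In regime (ii), cross learning can therefore improve on its worst case by at most a constant factor.

### 5.2 The Role of Smoothness

**Proposition 2 (Consistency Without Uniformity)** *Fix $n\ge2$.*

*i) Let $\psi$ be homogeneous and Lipschitz. Let $Z$ have any density with $\mathsf EZ=1$ and $\mathsf EZ^\iota<\infty$. Then the regret of $\hat\gamma_{\rm CrL}$, conditional on the old data, tends to zero almost surely as $N\to\infty$.*

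*ii) For the newsvendor with $\Gamma$ as above, consider all positive mean-one densities with $\mathsf E[e^{Z/2}+Z^{-1/2}]\le4$. The minimax regret over this class is at least a positive constant that does not depend on $N$.*

## 6 Concluding Remarks

Under bounded Fisher information and our tail and curvature conditions, cross learning needs neither an exponential amount of simulation nor an exponential amount of old data. For the newsvendor, the minimax regret first rises with the focal sample size and then falls.

Our bounds do not match everywhere. When $n\to\infty$ with $n=o((N/\log N)^{2/3})$, they differ by the factor $\min\{n,\ell\}\le 1+\log N$, and we do not know whether it can be removed. We have not treated co-learning, nor rates for densities with jumps.

## Appendix A: Proof of Proposition 1

In all appendices, $\lesssim$ hides constants that do not depend on $n$, $N$ or the distribution within its class.

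We may assume $\eta<1$, so that $nh^2=\eta^{2/3}<1$. Let $\mathsf E^o$ average over the old data, and put $q=\mathsf E^og=L_h*f>0$. Write $\|\cdot\|$ for the norm of $L^2(q)$ and $\chi=q'/q$ for the score, which has $q$-mean zero.

The Cauchy–Schwarz inequality gives $(L_h*|f'|)^2\le q\,L_h*((f')^2/f)$. Since $q'=L_h*f'$, $q''=L_h'*f'$ and $|L_h'|=L_h/h$, we obtain
$$\|\chi\|^2\le K,\qquad\|q''/q\|^2\le K/h^2.\tag{2}$$

For $a\in\{f,g,q\}$, put
$$\langle G\rangle_a=\mathsf E_q\Big[G(T)\prod_i\frac aq(W_i)\,\Big|\,U=u\Big],$$
so that $\mathsf E_a[G(T)\mid u]=\langle G\rangle_a/\langle1\rangle_a$. If $r\in L^2(q)$ has mean zero, orthogonality gives
$$\prod_i(1+r(W_i))=1+\sum_ir(W_i)+R,\qquad \mathsf E_qR^2=\sum_{j\ge2}\binom nj\|r\|^{2j}\le(n\|r\|^2)^2e^{n\|r\|^2}.\tag{3}$$

**Lemma 2** *Let $V$ be absolutely continuous. Suppose $v=V/q$ and $r=V'/q$ belong to $L^2(q)$ and $\mathsf E_qv=0$. Then there is $\Xi\ge0$ with $\mathsf E_q\Xi^2\lesssim n^2\|v\|^2$ such that, for almost every $u$ and all bounded Lipschitz $G$,*
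$$\Big|\mathsf E_q\Big[G(T)\sum_ir(W_i)\,\Big|\,u\Big]\Big|\le\mathsf E_q\big[(|G|+\sigma|G'|)(T)\,\Xi\mid u\big].$$

*Proof.* Let $P=\prod_iq(w_i)$ with $w_i=u_i+t$. Then
$$\frac d{dt}\Big(P\sum_iv(w_i)\Big)=P\Big(\sum_ir(w_i)+\sum_{i\ne j}v(w_i)\chi(w_j)\Big).$$
For almost every $u$, the differentiated function and its derivative are integrable in $t$, so the function vanishes at $\pm\infty$. Integrating by parts against $G$ gives the inequality with
$$\Xi=\sqrt n\,\Big|\sum_iv(W_i)\Big|+\Big|\sum_{i\ne j}v(W_i)\chi(W_j)\Big|.$$
Because $v$ and $\chi$ are centered, these two terms have second moments at most $n^2\|v\|^2$ and $2Kn^2\|v\|^2$. ∎

**Step 1: Smoothing bias.** The Laplace kernel satisfies $f=q-h^2q''$. Apply (3) and Lemma 2 with $V=-h^2q'$. By (2), $\|r\|^2\le Kh^2$ and $\|v\|^2\le Kh^4$. Hence $\xi_0=\mathsf E_q[\Xi+|R|\mid u]$ satisfies
$$|\langle G\rangle_f-\langle G\rangle_q|\le\xi_0\operatorname{ess\,sup}(|G|+\sigma|G'|),\qquad\mathsf E_q\xi_0^2\lesssim n^2h^4=\eta^{4/3}.\tag{4}$$

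**Step 2: Nonlinear sampling error.** By Assumption 2, there is $D\asymp\log N$ such that $q$ has mass $O(N^{-2})$ outside $[-D,D]$. Let
$$\mathcal A=\{w:|w|\le D,\ q(w)\ge\eta^{1/6}/N\},\qquad d=(g/q-1)\mathbb I_{\mathcal A},\qquad r=d-\mathsf E_qd.$$
The quantity $\epsilon=\mathsf E_q|g/q-1-r|$ is at most $2\int_{\mathcal A^c}(g+q)$. Therefore
$$n\,\mathsf E^o\epsilon\lesssim nD\eta^{1/6}/N+n/N^2\lesssim\eta^{7/6}.$$

The function $d$ is the centered average of $N$ independent copies of $Y=L_h(\cdot-\log Z^o_1)\mathbb I_{\mathcal A}/q$. Since $L_h\le1/h$, we have $\|Y\|^2\le N/(h\eta^{1/6})$ and $\mathsf E^o\|Y\|^2\le2D/h$. Expanding the fourth moment and using $D/(Nh)\asymp h^2$ gives
$$\mathsf E^o\|d\|^4\lesssim N^{-2}(\mathsf E^o\|Y\|^2)^2+N^{-3}\mathsf E^o\|Y\|^4\lesssim h^4\eta^{-1/6}.$$

Define
$$\xi_1=\mathsf E_q\Big[\Big|\prod_i\frac gq(W_i)-1-\sum_ir(W_i)\Big|\ \Big|\ u\Big].$$
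The products $\prod_i(g/q)(W_i)$ and $\prod_i(1+r(W_i))$ differ in $L^1$ by at most $(1+\epsilon)^n-1$. Together with (3), this gives $\mathsf E_q\min\{1,\xi_1^2\}\lesssim n\epsilon+n^2\|d\|^4$. The bound is trivial when either term on the right exceeds one. Thus
$$\mathsf E^o\mathsf E_q\min\{1,\xi_1^2\}\lesssim\eta^{7/6}.\tag{5}$$

**Step 3: Linear sampling error.** We construct $\Xi\ge0$ such that, for all $G\in\mathcal G$,
$$\Big|\mathsf E_q\Big[G(T)\sum_ir(W_i)\,\Big|\,u\Big]\Big|\le\mathsf E_q[\omega(T)\,\Xi\mid u],\qquad\mathsf E^o\mathsf E_q\Xi^2\lesssim\eta.\tag{6}$$
For any $\alpha\in L^2(q)$ that does not depend on the old data, Jensen's inequality gives
$$\mathsf E^o\Big(\int d\,\alpha\,q\Big)^2\le\frac1N\int\big(L_h*(\alpha\mathbb I_{\mathcal A})\big)^2f\le\frac{\|\alpha\|^2}N.\tag{7}$$

Cover $[-D,D]$ by $M\lesssim D\sqrt n$ disjoint intervals of length $\sigma$, which we call cells. Then $nM/N\lesssim\eta$. A cell $I$ is *flat* if $\sup_Iq\le4\inf_Iq$, and *rough* otherwise. On a rough cell,
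$$\sup_I\sqrt q\le2\int_I|(\sqrt q)'|\le\Big(\sigma\int_I\chi^2q\Big)^{1/2}.$$
With $\mathcal B$ the union of the rough cells, it follows that
$$\sum_{I\text{ rough}}\sup_Iq\le K\sigma,\qquad\int_{\mathcal B}q\le K/n.\tag{8}$$

Write $d=d_1+d_2+d_3$. Here $d_3=d\,\mathbb I_{\mathcal B}$, and $d_1$ is the $L^2(q)$ projection of $d$ onto the functions that are affine on each flat cell and zero elsewhere. It suffices to prove (6) for each centered piece.

*The piece $d_1$.* Take $\Xi=|\sum_i(d_1(W_i)-\mathsf E_qd_1)|$. The projection has rank at most $2M$, so (7) gives $\mathsf E^o\mathsf E_q\Xi^2\le2nM/N$.

*The piece $d_2$.* This function is supported on the flat cells and is orthogonal to $1$ and $w$ on each. Hence $V(w)=\int_{-\infty}^wd_2q$ vanishes off the flat cells, and $\int V=0$. For $w$ in a flat cell $I$, apply (7) to the corresponding projection of $\mathbb I_{I\cap(-\infty,w]}$. This gives
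$$\mathsf E^oV(w)^2\le N^{-1}\int_Iq\le4\sigma q(w)/N.$$
So $\mathsf E^o\|V/q\|^2\le4M\sigma^2/N$, and Lemma 2 supplies a $\Xi$ with second moment $O(nM/N)$.

*The piece $d_3$.* By (7) and (8), the centering term $n\mathsf E_qd_3$ has second moment at most $Kn/N$. It remains to treat $\sum_jd_3(W_j)$.

Let the label $I_j$ be the rough cell containing $W_j$, or $\emptyset$ if there is none. Let $\mathcal H$ be the $\sigma$-field generated by $U$ and all the labels. On $\{I_j=[a,a+\sigma)\}$, let $m_j$ be the conditional density of $W_j$ given $\mathcal H$, and set
$$F_j(w)=\int_a^wd(w')\,m_j(w')\,dw',\qquad Y_j=|F_j(a+\sigma)|+\frac1\sigma\int_{I_j}|F_j|.$$
Set $Y_j=0$ if $I_j=\emptyset$. We have $T=W_j-U_j$ and $|\omega'|\le k\omega$. Integration by parts on $I_j$ therefore gives
$$|\mathsf E_q[G(T)d_3(W_j)\mid\mathcal H]|\le e^k\omega(T)Y_j,$$
and we may take $\Xi=e^k\sum_jY_j$. Let $\nu$ count the nonempty labels among $I_2,\dots,I_n$. By Cauchy–Schwarz, symmetry and (7),
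$$\mathsf E^o\mathsf E_q\Big(\sum_jY_j\Big)^2\le\frac{4n}N\,\mathsf E_q\Big[(1+\nu)\int_{I_1}\frac{m_1^2}q\Big].\tag{9}$$

Condition on the labels and the mutual differences of $W_2,\dots,W_n$, and let $\pi$ be the resulting density of $W_n$. To generate $\mathcal H$, it remains to reveal $x=W_1-W_n$ and $I_1$. On $\{I_1=I\}$, the variable $x$ has subdensity $p_I(x)=\int_Iq(w)\pi(w-x)\,dw$, and $m_1(w)=q(w)\pi(w-x)/p_I(x)$ on $I$. Consequently,
$$\int p_I(x)\Big(\int_I\frac{m_1^2}q\Big)dx\le\int\sup_{w\in I}\pi(w-x)\,dx\le1+\sigma\,\mathrm{TV}(\pi).\tag{10}$$
The last step bounds the supremum over an interval by the average plus the variation on that interval.

We next bound $\mathsf E_q[(1+\nu)\mathrm{TV}(\pi)]$. Before normalization, $\pi$ is $\prod_{j\ge2}q(w_j)$ along a common shift of the coordinates, restricted to the given labels. The normalization cancels on taking expectations. The absolutely continuous part of the variation contributes
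$$\mathsf E_q\Big[(1+\nu)\Big|\sum_{j\ge2}\chi(W_j)\Big|\Big]\lesssim\sqrt n,$$
by (2) and because $\nu$ is binomial with mean at most $K$.

A jump occurs when some coordinate $j$ crosses an endpoint $a$ of a rough cell. It affects two label vectors. For each of them, $1+\nu$ is at most two plus the number of the other $n-2$ coordinates in $\mathcal B$. Integrating over those coordinates bounds the contribution of the pair $(j,a)$ by $2(2+K)q(a)$. By (8), all jumps together contribute $O(n\sigma)=O(\sqrt n)$.

Thus $\mathsf E_q[(1+\nu)(1+\sigma\mathrm{TV}(\pi))]\lesssim1$. Summing (10) over at most $M$ cells bounds (9) by $O(nM/N)$. This proves (6).

**Step 4: Conclusion.** Let $\xi_2=\mathsf E_q[\Xi^2\mid u]^{1/2}$ with $\Xi$ from (6), and let $\Omega=\sup\omega\lesssim\ell^k$. For $G\in\mathcal G$,
$$|\langle G\rangle_g-\langle G\rangle_q|\le\Omega\xi_1+\langle\omega^2\rangle_q^{1/2}\xi_2.\tag{11}$$
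Put $\xi=\Omega^2(\xi_0+\xi_1)+\xi_2$. Since $\Omega^4\eta^{1/6}\lesssim1$, the bounds (4)–(6) give $\mathsf E^o\mathsf E_q\min\{1,\xi^2\}\lesssim\eta$.

The density of $U$ under $f$ relative to $q$ is $\langle1\rangle_f\le1+\xi_0$. Hence
$$\mathsf E^o\mathsf E_f\min\{1,\xi^2\}\le2\,\mathsf E^o\mathsf E_q\min\{1,\xi^2\}+\mathsf E_q\xi_0^2\lesssim\eta.$$

Suppose $u\in\mathcal U$ and $\xi$ is below a small constant. Applying (4) to $\omega^2$ and using Assumption 3 gives $\langle\omega^2\rangle_q\lesssim1$. Then (4) and (11) give $|\langle G\rangle_g-\langle G\rangle_f|\lesssim\xi$ for all $G\in\mathcal G$, including $G=1$. Both $\langle1\rangle_f$ and $\langle1\rangle_g$ are then at least $1/2$, and $|\langle G\rangle_f|\lesssim1$. So $\beta(u)\lesssim\xi$. It follows that $\min\{1,\beta^2\}\lesssim\min\{1,\xi^2\}$ on all of $\mathcal U$. ∎

## Appendix B: Proofs of Lemma 1, Theorem 1 and Corollary 1

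**Regularity of $\phi$.** Assumptions 1 and 2 give $|\phi(0)|+|\phi'(y)|\lesssim(1+y)^b$. By homogeneity,
$$\phi'(e^{\iota t})=e^{(\kappa-\iota)t}\int\psi'(1,e^w)f(w+t)\,dw.$$
This function of $t$ is locally absolutely continuous, with derivative $(\kappa-\iota)\phi'(e^{\iota t})+\int\psi'(e^{\iota t},e^w)f'(w)\,dw$. Cauchy–Schwarz and $\mathcal I(f)\le K$ then give $|y\phi''(y)|\lesssim(1+y)^b$.

Let $H(t)$ denote either $\phi(\gamma e^{\iota t})$ or $e^{\iota t}\phi'(\gamma e^{\iota t})$. Uniformly in $\gamma\in\Gamma$,
$$|H(t)|+|H'(t)|\lesssim(1+e^t)^k.\tag{12}$$

**Proof of Lemma 1.** We have $-\Phi_u''(\gamma)\ge\mathsf E[S^{2\iota}\lambda(\gamma S^\iota)\mid u]$. It therefore suffices to bound the conditional moment and to show $\Pr\{1/s_0\le S\le s_0\mid u\}\ge1/2$ for a constant $s_0$.

In case (i), let $a$ be the gamma shape. For every $u$, the conditional density of $S$ is at most $B_0^{2n}$ times the mean-one gamma density with shape $na$. Chernoff's bound shows that the conditional tail beyond $s$, on either side of one, is at most $(B_0^2e^{-a(s-1-\log s)})^n$. Choose $s_0$ so that the base is at most $1/4$ outside $(1/s_0,s_0)$. There the tail is at most the base itself, and both claims follow.

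In case (ii), Bernstein's inequality and Cauchy–Schwarz show that $\mathsf E[(1+S^{2k})\mathbb I_{\{S\notin[1/2,2]\}}]$ is exponentially small in $n$. By Markov's inequality, the corresponding conditional expectation exceeds $1/2$ with probability at most $N^{-2}$. Take $s_0=2$. ∎

**Proof of Theorem 1.**

*The empirical profit.* Let $\phi_N(y)=N^{-1}\sum_j\psi(y,Z_j^o)$ and
$$\Delta=|\phi_N(0)-\phi(0)|+\sup_{y\ge0}\frac{|\phi_N'(y)-\phi'(y)|}{(1+y)^{b+1}}.$$
On $[0,R]$, the function $\psi'(\cdot,z)$ is the distribution function of a signed measure with total mass at most $K(R+z)^b$. We can thus write $\psi'(y,Z)=\mathsf E[V\mathbb I_{\{Y\le y\}}\mid Z]$ for auxiliary variables with $|V|\le K(R+Z)^b$. Apply Jensen's inequality, symmetrize, sort the $Y_j$, and use Doob's maximal inequality. This gives
$$\mathsf E\sup_{[0,R]}|\phi_N'-\phi'|^2\le16\,\mathsf EV^2/N\lesssim R^{2b}/N.$$
Summing over dyadic $R$ gives $\mathsf E\Delta^2\lesssim1/N$.

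*The normalization.* Let $\zeta=\hat\mu_{\boldsymbol Z^o}$. Homogeneity and a shift of $t$ in (1) give
$$\hat\Phi_u(\gamma)=\zeta^{-\kappa}\,\mathsf E_g\big[\phi_N\big(\gamma(\zeta[S/\zeta])^\iota\big)\mid u\big].$$
The logarithms of $\zeta[S/\zeta]$ and $[S]$ differ by at most $|\log\zeta|$. Suppose $|\zeta-1|\le1/2$ and $u\in\mathcal U$, which fails with probability $O(1/N)$. By (12), each of $\hat\Phi_u$ and $\hat\Phi_u'$ differs from its counterpart $\mathsf E_g[H(\log[S])\mid u]$ by at most a constant times $(\Delta+|\zeta-1|)\,\mathsf E_g[\omega(T)\mid u]$. Since $\omega/(1+k)\in\mathcal G$, the last expectation is $O(1+\beta(u))$.

*The environment.* Put $\bar\rho=\min\{1,\rho\}$. The function $H(\log[e^t])-H(0)$ belongs to a constant multiple of $\bar\rho\,\mathcal G$. For $\rho>1/2$ this follows from (12). For $\rho\le1/2$, use in addition $|\log[e^t]|\le2\rho$ and $\sigma\le\rho$. Replacing $\mathsf E_g$ by $\mathsf E_f$ therefore costs $O(\bar\rho\beta(u))$.

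*The truncation.* By (12), treating $S\ge1/2$ and $S<1/2$ separately,
$$|H(\log[S])-H(T)|\lesssim J:=(1+S)^k|S-1|\,\mathbb I_{\{|S-1|>\rho\}}.$$
Because $n\min\{\rho,\rho^2\}\ge A\ell$, Bernstein's inequality gives $\Pr\{|S-1|>\rho\}\le2\eta^2$ for $A\ge A_0(K)$. Every fixed moment of $\sqrt n(S-1)$ is bounded. Cauchy–Schwarz then gives $\mathsf EJ^2\lesssim\eta/n$.

*Combining the errors.* We have shown that
$$\mathcal E(u)\lesssim(\Delta+|\zeta-1|)(1+\beta(u))+\bar\rho\beta(u)+\mathsf E[J\mid u].$$
If $\rho\le1$, then $\beta\le2\cdot3^k$, and Proposition 1 bounds its second moment. If $\rho>1$, we discard the event $\{\beta>1\}$, which has probability $O(\eta)=O(\bar\rho^2\eta)$. In both cases,
$$\mathsf E\min\{1,\mathcal E(U)^2\}\lesssim1/N+\bar\rho^2\eta+\eta/n\lesssim\mathfrak r(n,N),$$
because $1/N\le\eta/n$ and $\bar\rho^2\lesssim\min\{1,\ell/n\}$.

*The decision.* For $u\in\mathcal U$, Assumption 3 and the optimality of $\hat\gamma=\hat\gamma_{\rm CrL}(u)$ give
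$$(\hat\gamma-\gamma^*)^2/K\le\Phi_u(\gamma^*)-\Phi_u(\hat\gamma)\le\mathcal E(u)\,|\hat\gamma-\gamma^*|.$$
The squared decision error and the conditional regret are also bounded on $\mathcal U$. Both are therefore $O(\min\{1,\mathcal E(u)^2\})$. By (12) and Cauchy–Schwarz, the complement of $\mathcal U$ contributes $O(1/N)$. ∎

If $\rho=0$, then $\omega$ and $H(\log[S])$ are constant, so the terms in $\beta$ disappear, while $\mathsf EJ^2\lesssim1/n$. This proves the $O(1/n)$ bound for transfer learning used in Section 5.1.

**Proof of Corollary 1.** Call a block good if its mean squared decision error, conditional on its data, is at most $8C\mathfrak r(n,N')$. Each block is bad with probability at most $1/8$. By Hoeffding's inequality, fewer than $m/4$ blocks are bad with probability at least $1-e^{-m/32}$.

At each $u$, at least $m/2$ of the solutions are as far from $\gamma^*(u)$ as the median is. On the event above, at least $m/4$ of those are good. The squared error of the median is then at most $4/m$ times the sum of the squared errors of the good blocks. Integrating over $u$ completes the proof. ∎

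## Appendix C: Proofs of Theorem 2 and Corollary 2

By Lemma 1, it suffices to bound the squared decision error. Revealing $\theta^o$ can only help. Multiplying $N$ by a constant also helps, and changes the claimed bound by only a constant factor. We may therefore assume $N\ge C_0n$, with $C_0$ chosen last.

**Step 1: The exponential system.** Let $\mathsf E_0$ and $\|\cdot\|_0$ refer to the density $f_0(w)=e^{w-e^w}$. Under $f_0$, the variable $S$ is gamma distributed and independent of $U$, and $(e^{U_i}/n)_i$ is uniform on the simplex. Put
$$G_\gamma(s)=s(pe^{-\gamma s}-c),\qquad\Psi(\gamma)=\mathsf E_0G_\gamma(S)=p(1+\gamma/n)^{-n-1}-c.$$
Then $-\Psi'\asymp1$ on $\Gamma$. The zero of $\Psi$ is the multiplier of Liyanage and Shanthikumar (2005),
$$\gamma_n=n\big((p/c)^{1/(n+1)}-1\big)=\log(p/c)+O(1/n).$$
It lies in $[\frac23\log(p/c),\,p/c-1]$, so it is uniformly interior to $\Gamma$. With $G=G_{\gamma_n}$, we have $\|G(S)\|_0+\mathsf E_0|G(S)/S|\lesssim\sigma$. Define
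$$\mathcal Tr=\mathsf E_0\Big[G(S)\sum_ir(W_i)\,\Big|\,U\Big]=\sum_i\tilde r(U_i),\qquad\tilde r(x)=\mathsf E_0[G(S)r(x+T)].$$

**Step 2: The effect of one bump.** Fix a three-dimensional space of $C^1$ functions supported in $(0,1)$, and let $B$ lie on its unit sphere in $L^2(0,1)$. Let $r(w)=B((w-a)/\sigma)$ and $m=\sigma e^a$. We claim that, for a small constant $\epsilon_0$,
$$nm\le\epsilon_0\quad\Longrightarrow\quad\|\mathcal Tr\|_0^2\gtrsim m.\tag{13}$$

We can write $\tilde r(a+\sigma x)=\sigma\int B(x+t)k_n(t)\,dt$, where $k_n(t)$ is $\sigma^{-1}G(e^{\sigma t})$ times the density of $T/\sigma$. By Stirling's formula, $k_n$ converges locally uniformly to a nonzero multiple $k_\infty$ of $te^{-t^2/2}$. For each $n\le\infty$, the function $k_n$ is entire, integrable on $\mathbb R$ and nonzero.

The integral is therefore analytic in $x$. It is not identically zero, because the Fourier transform of $B$ has only isolated zeros. So its $L^2(0,1)$ norm is positive. By compactness in $(B,n)$, this norm is bounded below, which gives $\int_a^{a+\sigma}\tilde r^2\gtrsim\sigma^3$.

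The density of $e^{U_1}$ is $\frac{n-1}n(1-x/n)^{n-2}$, which is at least $1/4$ on $(0,1/2]$. For small $\epsilon_0$ we have $e^{a+\sigma}\le1/2$. Hence
$$n\,\mathsf E_0\tilde r(U_1)^2\gtrsim ne^a\sigma^3=m.$$

For the cross terms, note that
$$\int|\tilde r(x)|e^x\,dx\le\mathsf E_0|G(S)/S|\int|r(w)|e^w\,dw\lesssim\sigma m.$$
If $n\ge3$, the joint density of $(e^{U_1},e^{U_2})$ is at most one. Thus $n^2\mathsf E_0|\tilde r(U_1)\tilde r(U_2)|\lesssim nm^2\le\epsilon_0m$. If $n=2$, the same bound holds, because $\max_iU_i\ge0$ and $|\tilde r(x)|\lesssim m$ for $x\ge0$. This proves (13).

**Step 3: The hard family.** Take
$$M=\big\lfloor\min\{\tfrac14\sqrt n\log(N/n),\ N/n\}\big\rfloor.$$
For large $C_0$, there are $M$ disjoint intervals $(a_j,a_j+\sigma)$ with $m_j=\sigma e^{a_j}\in[1/N,\epsilon_0/n]$, and $M$ is as large as we wish. Moreover, $M/N\gtrsim\eta/n$. Indeed, $\log(N/n)\ge\frac14\log N$ when $n\le N^{3/4}$, and $\sqrt n\ge N/n$ otherwise.

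For a small constant $\epsilon$, let
$$r_j(w)=\epsilon(Nm_j)^{-1/2}B_j((w-a_j)/\sigma),$$
with $B_j$ chosen on the unit sphere so that $\mathsf E_0r_j(W)=\mathsf E_0[e^Wr_j(W)]=0$. For $\tau\in\{\pm1\}^M$, put $r_\tau=\sum_j\tau_jr_j$ and $f_\tau=f_0(1+r_\tau)$. With $\delta=\epsilon^2nM/N\le\epsilon^2$, we have
$$\sup|r_\tau|\lesssim\epsilon,\qquad\|r_j\|_0^2\lesssim\frac{\epsilon^2}N,\qquad n\|r_\tau\|_0^2+\|r_\tau'\|_0^2\lesssim\delta,\qquad\|\mathcal Tr_j\|_0^2\gtrsim\frac{\epsilon^2}N.$$
Since $\mathcal I(f_0)=1$, every $f_\tau$ belongs to $\mathcal F_0$ when $\epsilon$ is small. The distribution functions of $f_\tau$ and $f_0$ differ by at most $\max_j\mathsf E_0|r_j|\lesssim\epsilon/\sqrt N$.

**Step 4: Linearizing the benchmark.** Write $\Lambda=\prod_i(1+r_\tau(W_i))=1+\sum_ir_\tau(W_i)+R$, and put
$$Y=\mathsf E_0[(\Lambda-1)^2\mid U]^{1/2},\qquad Q=\mathsf E_0[R^2\mid U]^{1/2}.$$
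As in (3), $\mathsf E_0Q^2\lesssim\delta^2$. For $j\le4$ we have $\mathsf E_0\Lambda^j=1+n(\mathsf E_0(1+r_\tau)^j-1)+O(\delta^2)$. The binomial formula then gives $\mathsf E_0(\Lambda-1)^4=n\mathsf E_0r_\tau^4+O(\delta^2)$. Hence
$$\mathsf E_0[Y^4+Q^2]\lesssim\epsilon^2\delta.\tag{14}$$

Let $\Phi^\tau$ and $\gamma_\tau^*$ be the objective and the benchmark under $f_\tau$. Since $|G_\gamma(S)-G(S)|\le p|\gamma-\gamma_n|S^2$, on $\{Y\le1\}$ we have
$$\mathsf E_0[\Lambda\mid U]\,(\Phi^\tau_U)'(\gamma)=\Psi(\gamma)+\mathsf E_0[(\Lambda-1)G(S)\mid U]+O\big(|\gamma-\gamma_n|Y+\epsilon/\sqrt N\big).$$
By Cauchy–Schwarz and independence, the middle term on the right is always $O(\sigma Y)$, and it equals $\mathcal Tr_\tau+O(\sigma Q)$. In particular, $|\mathcal Tr_\tau|\le C_1\sigma(Y+Q)$ for a constant $C_1$.

Let $\mathcal O=\{Y+Q\le c_1\}$ for a small constant $c_1\le1/2$. On $\mathcal O$ we have $\mathsf E_0[\Lambda\mid U]\ge1/2$. There the derivative has the sign of $\gamma_n-\gamma$ once $|\gamma-\gamma_n|$ exceeds a constant times $\sigma Y+\epsilon/\sqrt N$. So $\gamma_\tau^*$ lies within that distance of $\gamma_n$ and is interior. Its first-order condition gives
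$$|\Psi(\gamma^*_\tau)+\mathcal Tr_\tau|\lesssim\sigma(Q+Y^2)+\epsilon/\sqrt N\qquad\text{on }\mathcal O.$$

Given any $\hat\gamma$, let $\hat a$ be the projection of $-\Psi(\hat\gamma)$ onto $[-C_1\sigma,C_1\sigma]$. On $\mathcal O$ this interval contains $\mathcal Tr_\tau$. Off $\mathcal O$ we have $1+Y+Q\lesssim Q+Y^2$. In both cases,
$$|\hat a-\mathcal Tr_\tau|\lesssim\mathbb I_{\mathcal O}\,|\hat\gamma-\gamma_\tau^*|+\sigma(Q+Y^2)+\epsilon/\sqrt N.\tag{15}$$

**Step 5: Averaging over the signs.** Under $\bar{\mathsf E}$, let $\tau$ be uniform, let the old data come from $f_\tau$, and let $U$ be drawn independently under $f_0$. The bumps have disjoint supports, so the $\tau_j$ are independent given the old data.

Flipping one sign changes the law of one observation by $O(\epsilon^2/N)$ in $\chi^2$ divergence. For small $\epsilon$, it therefore changes the law of the old sample by at most $1/2$ in total variation distance. This gives $\bar{\mathsf E}\,\mathrm{Var}(\tau_j\mid\boldsymbol X^o)\ge1/2$, and so
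$$\bar{\mathsf E}(\hat a-\mathcal Tr_\tau)^2\ge\frac12\sum_j\|\mathcal Tr_j\|_0^2\gtrsim\frac{\epsilon^2M}N.$$
Now square (15) and use (14). On $\mathcal O$, the likelihood ratio $\mathsf E_0[\Lambda\mid U]$ is at least $1/2$, so we may pass to the law of $U$ under $f_\tau$. We obtain
$$\frac{\epsilon^2M}N\lesssim\max_\tau\mathsf E_{f_\tau}(\hat\gamma-\gamma^*_\tau)^2+\frac{\epsilon^4M}N+\frac{\epsilon^2}N,$$
where the expectation covers both samples. The implied constant does not depend on $\epsilon$ or $C_0$. Choosing $\epsilon$ small and then $C_0$ large absorbs the last two terms. Since $M/N\gtrsim\eta/n$, Theorem 2 follows. ∎

**Proof of Corollary 2.** Theorems 1 and 2 give $\eta/n\lesssim\mathfrak R\lesssim(\eta/n)\min\{n,\ell\}$. This proves (i), and also (ii), where $\eta=\ell=1$.

For (iii), if $\eta<1$ then $\eta\ell/n=h^2\eta^{1/3}\log(e/\eta)\lesssim h^2$. If $\eta=1$ then $1/n\le h^2$. The choice $n=\lceil h^{-2}\rceil$ gives the matching lower bound. ∎

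## Appendix D: Proof of Proposition 2

**Part (i).** Devroye (1983) proves that, for every density and every probability kernel, the kernel estimate converges in $L^1$ almost surely when $h\to0$ and $Nh\to\infty$. In addition, for $h<1/\iota$, almost surely
$$\int e^{\iota w}g(w)\,dw=\frac{1}{(1-\iota^2h^2)N}\sum_j(Z_j^o)^\iota\to\mathsf EZ^\iota.$$
Scheffé's lemma gives $\int(1+e^{\iota w})|g-f|\to0$. Since $1+S^\iota\le\prod_i(1+e^{\iota W_i})$, the $n$-fold product densities converge in $L^1$ with weight $1+S^\iota$.

The solution (1) maximizes $\mathsf E_g\hat\phi(\gamma(U)[S/\zeta]^\iota)$ over all multipliers $\gamma(\cdot)$. Almost surely, $\zeta\to1$ and $\hat\phi\to\phi$ locally uniformly. We also have $\rho\to\infty$ and $|\hat\phi(y)|\lesssim1+y$. The weighted convergence lets us replace $g$ by $f$. Dominated convergence then shows that the objective converges to $\mathsf E_f\phi(\gamma(U)S^\iota)$, uniformly over all multipliers. The conditional regret is at most twice the uniform error.

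**Part (ii).** Fix $N$. Draw $a_1,\dots,a_m$ independently from the unit exponential law, and let $\bar a$ be their average. Given these atoms, let $Z=a_J\xi/\bar a$ and $\theta^o=\bar a$. Here $J$ is a uniform index, and $\xi$ is an independent gamma variable with mean one and variance $\epsilon$. This $Z$ has mean one and a positive density.

Let $\epsilon\to0$ and then $m\to\infty$. The moment condition holds with probability tending to one, because $2+\sqrt\pi<4$. The regret is uniformly bounded, so the remaining event is negligible.

With probability tending to one, the old, focal and future demands use $N+n+1$ distinct atoms. Averaged over the atoms, the corresponding variables $a_J\xi$ therefore converge in total variation to independent unit exponentials. Also $\bar a\to1$, and the profits are bounded in $L^2$. In the limit, $S$ is independent of $U$ and of the old data. Every solution thus has limiting profit at most $\max_\Gamma\mathsf E_0\phi_0(\gamma S)$, where $\phi_0(y)=p(1-e^{-y})-cy$.

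A solution that knows $F_Z$ does better. The ratios $a_i/a_j$ with $i\ne j$ are almost surely distinct. Matching $X_1/X_2$ to the nearest ratio recovers $Z_1$, and hence $S$, with an error that tends to zero in probability. The benchmark therefore has limiting profit at least $\mathsf E_0\max_\Gamma\phi_0(\gamma S)$.

The inner maximizer is unique and equals the projection of $\log(p/c)/S$ onto $\Gamma$, which is not almost surely constant. The difference between the two profits is therefore positive, and it does not depend on $N$. ∎
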